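# A short proof of the representer theorem for joint learning of RKHS and kernel sum-of-squares functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel sum-of-squares (kSoS) models encode a non-negative function by a positive semi-definite operator on a reproducing kernel Hilbert space (RKHS). Allain and Da Veiga (2026) showed that learning several such functions together with ordinary RKHS functions is a finite-dimensional problem, for lower semi-continuous losses and general spectral regularizers, as soon as the objective is coercive. Their proof draws on a chain of operator lemmas from two earlier papers. We give a one-page proof of the full theorem that cites none of them. We take as unknowns a list of non-negative weights and an orthonormal basis of the span of the data. In these variables, the existence of a minimizer and its representation can be read off from the objective. Global optimality then follows from a greedy matching of weights with eigenvalues. The only result of spectral theory that we use is the diagonalization of a real symmetric matrix.

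*Keywords:* kernel sum-of-squares, representer theorem, spectral regularization

## 1 Introduction

Kernel methods are practical because their solutions can be expanded on the training sample. For a function in an RKHS the reason is brief: orthogonal projection onto the span of the data keeps the fitted values and does not increase the norm (Schölkopf et al. 2001). For an operator penalized through its eigenvalues, more is needed, since projection changes both the eigenvalues and the eigenvectors.

Abernethy et al. (2009, Theorem 3) treated spectral penalties on compact operators, and Wong and Zhang (2017, Theorem 1) treated positive semi-definite Hilbert–Schmidt operators. Both results assume that a minimizer exists. Marteau-Ferey et al. (2020) obtained existence and representation for kSoS functions, and Allain et al. (2026) allowed each function its own RKHS. Shali and van Waarde (2026, Theorem 1) learn an operator jointly with RKHS functions, for a least-squares loss and squared Hilbert norms. The most general kSoS statement that we know is Theorem 3.1 of Allain and Da Veiga (2026), which is the subject of this paper.

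Its proof, however, is spread over three papers. It adapts Proposition A.4 of Allain et al. (2026) and calls on their Lemmas A.3 and A.5, the first of which extends Lemma 2 of Marteau-Ferey et al. (2020). Along the way, the regularizer must be shown to be monotone under projections, invariant under isometries between Hilbert spaces, and lower semi-continuous as a function of the operator. The optimal operator must then be converted into a positive semi-definite coefficient matrix.

We keep the two classical principles behind that proof, projection and compactness, and remove most of the supporting material:

- First, we optimize over weights and orthonormal bases. The regularizer becomes a finite sum of scalar functions of the coordinates, so the isometries, the semi-continuity of spectral functions and the conversion lemma are no longer needed.
- Second, we prove the one remaining inequality from the fact that a weighted average cannot exceed all of its terms. This requires no min–max principle, and the operator need not be compact.

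The theorem itself is due to Allain and Da Veiga, and our contribution concerns only its proof. Section 2 recalls the model. Section 3 states the theorem, compares the proofs and credits the classical ideas that we use. Section 4 concludes, and Section 5 contains the complete proof.

## 2 Kernel sum-of-squares

Let $\mathscr H$ be a real RKHS on a set $\mathcal X$, with kernel $k$ and feature map $\phi$, so that $g(x)=\langle g,\phi(x)\rangle$ for $g\in\mathscr H$. Let $\mathcal S_+(\mathscr H)$ be the cone of bounded, self-adjoint, positive semi-definite (PSD) operators on $\mathscr H$, and $\mathbb S^n_+$ the cone of real symmetric PSD matrices of size $n$. The operator $w\mapsto\langle v,w\rangle u$ is written $uv^\top$. Following Marteau-Ferey et al. (2020), each $\mathscr A\in\mathcal S_+(\mathscr H)$ defines the non-negative function

$$f_{\mathscr A}(x)=\langle\phi(x),\mathscr A\phi(x)\rangle .$$

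For a finite sum $\mathscr A=\sum_j\mu_ju_ju_j^\top$ with $\mu_j\ge0$, this reads

$$f_{\mathscr A}(x)=\sum_j\mu_j\,u_j(x)^2. \tag{1}$$

The weights $\mu_j$ and the functions $u_j$ in Equation 1 will be our optimization variables.

## 3 Generalized representer theorem

Fix points $x_1,\dots,x_n\in\mathcal X$. For $l=1,\dots,p$ and $s=1,\dots,q$, let $\mathscr H^g_l$ and $\mathscr H^f_s$ be RKHS on $\mathcal X$, with kernels $k^g_l,k^f_s$ and feature maps $\phi^g_l,\phi^f_s$. The joint learning problem is to minimize

$$J(g,\mathscr A)=L\Big(\big(g_l(x_i)\big)_{i,l},\big(f_{\mathscr A_s}(x_i)\big)_{i,s}\Big)+\sum_{l=1}^pR_l(\|g_l\|)+\sum_{s=1}^q\Omega_s(\mathscr A_s) \tag{2}$$

over all $g_l\in\mathscr H^g_l$ and $\mathscr A_s\in\mathcal S_+(\mathscr H^f_s)$. The loss $L$ takes values in $\mathbb R\cup\{+\infty\}$, and the regularizers are those of Allain and Da Veiga (2026).

**Assumption 3.1.** *If $\mathscr A_s$ has an orthonormal basis of eigenvectors, with eigenvalues $(\sigma_m)_m$, then $\Omega_s(\mathscr A_s)=\sum_mh_s(\sigma_m)\in[0,+\infty]$. Otherwise $\Omega_s(\mathscr A_s)=+\infty$. The function $h_s:\mathbb R\to\mathbb R_+$ vanishes at $0$, is non-decreasing on $\mathbb R_+$, and is lower semi-continuous and coercive.*

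**Assumption 3.2.** *Every $R_l:\mathbb R_+\to\mathbb R_+$ is non-decreasing, lower semi-continuous and coercive.*

We call $J$ coercive if it tends to $+\infty$ when the largest of the norms $\|g_l\|$, $\|\mathscr A_s\|$ does. The norm on operators may be the operator, Frobenius or nuclear norm, and the proof is the same in all three cases.

**Theorem 3.1** (Allain and Da Veiga 2026). *Suppose that $L$ is lower semi-continuous, that Assumptions 3.1 and 3.2 hold, and that $J$ is coercive. Then there are vectors $\gamma_1,\dots,\gamma_p\in\mathbb R^n$ and matrices $\mathbf B_1,\dots,\mathbf B_q\in\mathbb S^n_+$ such that $J$ attains its minimum at*

$$g^\star_l(x)=\sum_{i=1}^n\gamma_{li}\,k^g_l(x,x_i),\qquad \mathscr A^\star_s=\sum_{i,j=1}^n[\mathbf B_s]_{ij}\,\phi^f_s(x_i)\phi^f_s(x_j)^\top. \tag{3}$$

*In particular,*

$$f_{\mathscr A^\star_s}(x)=\sum_{i,j=1}^n[\mathbf B_s]_{ij}\,k^f_s(x_i,x)\,k^f_s(x_j,x). \tag{4}$$

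The loss need not be convex or bounded below, and the kernel matrices may be singular. The proof is in Section 5.2. We first minimize $J$ over functions in the span of the data and weighted squares of orthonormal bases of that span. We then check that no other candidate does better, and finally expand the minimizer on the sample. Table 1 shows what happens to each ingredient of the earlier proof.

Table 1: Ingredients of the two proofs.

| Allain and Da Veiga (2026), with the results they cite | Section 5.2 |
|---|---|
| Transfer to auxiliary spaces, and invariance of $\Omega_s$ under isometries | Not needed |
| Lower semi-continuity of $\Omega_s$ as a function of the operator | Not needed: the hypothesis on $h_s$ applies directly |
| Lemma expressing projected operators through PSD matrices | The formula $\mathbf B_s=\sum_j\mu_{sj}c_{sj}c_{sj}^\top$ |
| Monotonicity of $\Omega_s$ under projection, quoted from earlier work | Proved for the span of the data by the greedy choice in Lemma 5.1 |

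The tools that we use have classical origins. For matrices, Lemma 5.1 is one half of Cauchy's interlacing theorem, and its test vector comes from the usual dimension count (Ikebe et al. 1987; Parlett 1998). Exploiting the compactness of the set of orthonormal bases is also a familiar device in matrix analysis (Horn and Johnson 2013, Chapter 2).

We run the dimension count greedily because Assumption 3.1 does not always allow the eigenvalues to be sorted. For instance, with $h_s(\sigma)=\max(|\sigma|-1,0)$, the operator $\mathrm{Diag}(1-1/m)_{m\ge1}$ on $\ell^2$ has zero penalty, yet it is not compact and has no largest eigenvalue. Lemma 5.1 covers such operators with no separate argument.

## 4 Conclusion

The joint representer theorem follows from the diagonalization of symmetric matrices, a dimension count, and the existence of minima of lower semi-continuous functions on compact sets. The saving comes from treating eigenvalues as free variables, so that their dependence on the operator never has to be studied. Since the statement is unchanged, the finite-dimensional and dual formulations that Allain and Da Veiga build on it can rely on this proof instead.

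## References

Abernethy, Jacob, Francis Bach, Theodoros Evgeniou, and Jean-Philippe Vert. 2009. "A New Approach to Collaborative Filtering: Operator Estimation with Spectral Regularization." *Journal of Machine Learning Research* 10: 803–26.

Allain, Louis, and Sébastien Da Veiga. 2026. *Joint Learning of RKHS and Kernel Sum-of-Squares Functions: A Representer Theorem and Its Convex Dual.* Version of September 6.

Allain, Louis, Sébastien Da Veiga, and Brian Staber. 2026. *Asymmetric Conformal Prediction with Penalized Kernel Sum-of-Squares.* arXiv:2601.22834.

Horn, Roger A., and Charles R. Johnson. 2013. *Matrix Analysis.* 2nd ed. Cambridge University Press.

Ikebe, Yasuhiko, Toshiyuki Inagaki, and Sadaaki Miyamoto. 1987. "The Monotonicity Theorem, Cauchy's Interlace Theorem, and the Courant–Fischer Theorem." *American Mathematical Monthly* 94 (4): 352–54.

Marteau-Ferey, Ulysse, Francis Bach, and Alessandro Rudi. 2020. "Non-Parametric Models for Non-Negative Functions." *Advances in Neural Information Processing Systems* 33. arXiv:2007.03926.

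Parlett, Beresford N. 1998. *The Symmetric Eigenvalue Problem.* SIAM.

Schölkopf, Bernhard, Ralf Herbrich, and Alex J. Smola. 2001. "A Generalized Representer Theorem." In *Computational Learning Theory*, 416–26. Springer.

Shali, Brayan M., and Henk J. van Waarde. 2026. *Kernel-Based Identification of Nonlinear Port-Hamiltonian Systems.* arXiv:2606.12163.

Wong, Raymond K. W., and Xiaoke Zhang. 2017. *Nonparametric Operator-Regularized Covariance Function Estimation for Functional Data.* arXiv:1701.06263.

## 5 Proofs

### 5.1 Notations

Set $G_l=\mathrm{span}\{\phi^g_l(x_i)\}_{i\le n}$, $E_s=\mathrm{span}\{\phi^f_s(x_i)\}_{i\le n}$ and $r_s=\dim E_s$. Let $Z$ be the set of triples $z=(g,\mu,u)$ such that, for all $l$ and $s$,

- $g_l\in G_l$,
- $\mu_{s1},\dots,\mu_{sr_s}\ge0$,
- $u_{s1},\dots,u_{sr_s}$ is an orthonormal basis of $E_s$.

This is a non-empty closed subset of a finite-dimensional vector space. Empty sums are zero.

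### 5.2 Representer theorem

**Lemma 5.1.** *Let $\mathscr A\in\mathcal S_+(\mathscr H)$ have an orthonormal basis of eigenvectors $(e_m)$, with eigenvalues $(\sigma_m)$. Let $u_1,\dots,u_r$ be orthonormal vectors with $\langle u_i,\mathscr Au_j\rangle=\mu_j\delta_{ij}$. Then there are distinct indices $m_1,\dots,m_r$ such that $\mu_j\le\sigma_{m_j}$ for every $j$.*

*Proof.* Relabel so that $\mu_1\ge\dots\ge\mu_r$, and suppose that $m_1,\dots,m_{j-1}$ have been chosen. The span of $u_1,\dots,u_j$ has dimension $j$, so it contains a unit vector $v$ orthogonal to $e_{m_1},\dots,e_{m_{j-1}}$. Then

$$\mu_j\le\sum_{i\le j}\mu_i\langle v,u_i\rangle^2=\langle v,\mathscr Av\rangle=\sum_m\sigma_m\langle v,e_m\rangle^2 .$$

The weights $\langle v,e_m\rangle^2$ sum to $1$, so some index $m$ of positive weight has $\sigma_m\ge\mu_j$. The indices already chosen have weight zero, so we may take $m_j=m$. □

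*Proof of Theorem 3.1.* For $z\in Z$, let $F(z)$ be the value of $J$ at the functions $g_l$ and the operators $\sum_j\mu_{sj}u_{sj}u_{sj}^\top$. By Equation 1 and $h_s(0)=0$,

$$F(z)=L\Big(\big(g_l(x_i)\big)_{i,l},\Big(\sum_j\mu_{sj}u_{sj}(x_i)^2\Big)_{i,s}\Big)+\sum_lR_l(\|g_l\|)+\sum_{s,j}h_s(\mu_{sj}). \tag{5}$$

**First step: $F$ has a minimizer.** Each term of Equation 5 is a lower semi-continuous function of a continuous function of $z$, so the sublevel sets $\{F\le c\}$, $c\in\mathbb R$, are closed. They are also bounded: the $u_{sj}$ are unit vectors, each $\mu_{sj}$ is at most the norm of the corresponding operator, and $J$ is coercive. They are therefore compact, and $F$ attains its minimum at some $z^\star=(g^\star,\mu^\star,u^\star)$. If $F\equiv+\infty$, any $z^\star\in Z$ will do.

**Second step: $F(z^\star)\le J(g,\mathscr A)$ for every $(g,\mathscr A)$.** We may assume $J(g,\mathscr A)<+\infty$, so that each $\mathscr A_s$ has an orthonormal basis of eigenvectors. Let $\bar g_l$ be the orthogonal projection of $g_l$ onto $G_l$. Diagonalize the symmetric form $\langle\cdot,\mathscr A_s\,\cdot\rangle$ on the finite-dimensional space $E_s$. This gives an orthonormal basis $(u_{sj})_j$ of $E_s$ with $\langle u_{si},\mathscr A_su_{sj}\rangle=\mu_{sj}\delta_{ij}$ and $\mu_{sj}\ge0$, so that $z=(\bar g,\mu,u)\in Z$.

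Since $\phi^g_l(x_i)\in G_l$ and $\phi^f_s(x_i)\in E_s$, we have

$$\bar g_l(x_i)=g_l(x_i),\qquad\sum_j\mu_{sj}u_{sj}(x_i)^2=f_{\mathscr A_s}(x_i),$$

so the loss is unchanged. Next, $R_l(\|\bar g_l\|)\le R_l(\|g_l\|)$ because $R_l$ is non-decreasing. Finally, $h_s$ is non-decreasing on $\mathbb R_+$ and non-negative, so Lemma 5.1 applied to $\mathscr A_s$ gives

$$\sum_jh_s(\mu_{sj})\le\sum_jh_s(\sigma_{m_j})\le\Omega_s(\mathscr A_s). \tag{6}$$

Hence $F(z^\star)\le F(z)\le J(g,\mathscr A)$. The functions $g^\star_l$ and the operators $\mathscr A^\star_s=\sum_j\mu^\star_{sj}u^\star_{sj}(u^\star_{sj})^\top$ thus minimize $J$.

**Third step: expansion on the sample.** By definition of $G_l$ and $E_s$, we can write $g^\star_l=\sum_i\gamma_{li}\phi^g_l(x_i)$ and $u^\star_{sj}=\sum_i[c_{sj}]_i\,\phi^f_s(x_i)$ with $\gamma_l,c_{sj}\in\mathbb R^n$. Substituting gives Equation 3 with

$$\mathbf B_s=\sum_j\mu^\star_{sj}\,c_{sj}c_{sj}^\top\in\mathbb S^n_+,$$

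and Equation 4 follows from $\langle\phi^f_s(x_i),\phi^f_s(x)\rangle=k^f_s(x_i,x)$. □

*Remark 5.1.* The proof does not use separability of the spaces or coercivity of the individual functions $R_l$ and $h_s$. Coercivity of $J$ is used only at points of the form given in Equation 3.

*Remark 5.2.* The one spectral inequality that we kept cannot be avoided, because the theorem implies it. Let $\Omega$ satisfy Assumption 3.1, let $\Omega(\mathscr A)<+\infty$, and let $\Pi$ be the orthogonal projection onto the span of orthonormal vectors $w_1,\dots,w_r$. Take $p=0$, $q=1$, the linear kernel on $\mathcal X=\mathscr H$, and the sample $(w_a+w_b)_{a\le b}$. Let $L$ equal $0$ at $(f_{\mathscr A}(x_i))_i$ and $+\infty$ elsewhere. Then $J\ge\Omega$ is coercive for the operator norm. By polarization, $\Pi\mathscr A\Pi$ is the only operator of the form in Equation 3 with finite loss. Theorem 3.1 therefore gives $\Omega(\Pi\mathscr A\Pi)\le\Omega(\mathscr A)$, which is the inequality between the two ends of Equation 6.
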